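\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\def\eps{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title[Is Saturation the Worst Case?]{Is Saturation the Worst Case for a Network with Two Levels of Service?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
B{\oe}uf and Robert obtained a staffing rule for a two-level call center by assuming that its first level is saturated. We ask whether this assumption is conservative. Calls are i.i.d., their handling times have finite means, and the first-level time has a density. For arbitrary inputs the answer is negative in general. We identify the exact ratio of operators above which a large, initially empty network is protected from blocking under every input. In the exponential model this ratio is explicit, and it exceeds the saturated threshold if and only if non-urgent calls have strictly the largest of the three mean handling times. For Poisson arrivals at a constant rate the answer is positive on the exponential scale, for all distributions as above. If the first level starts from Erlang's equilibrium, the probability of a blocking within a fixed horizon decays at least at the rate given by saturation. This holds at every arrival rate if there is no waiting room, and at every rate up to capacity if the waiting room is unlimited. In the exponential model below capacity, the comparison also holds for the stationary blocking probabilities. The proofs use optimal stopping and a reversal of time.
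\end{abstract}

\maketitle

\hrule
\tableofcontents
\hrule

\bigskip

\section{Introduction}
In the emergency call center studied by B{\oe}uf and Robert~\cite{BR}, calls are answered by a first level of operators. They deal with non-urgent calls themselves and hand the urgent ones over to a second level of specialists. If no specialist is free, the urgent call is blocked, and so is the operator who holds it. The design problem is to make this event rare. To describe a center under stress, it is assumed in~\cite{BR} that the first level is \emph{saturated}: a new call is always available. This leads to a threshold $r_c$ for the ratio $r$ between the sizes of the two levels, and to the staffing rule $r>r_c$.

A real center is not permanently saturated, so one would like to know that saturation is the worst input for the second level. It certainly maximizes the mean flow of urgent calls. But when $r>r_c$ blocking is caused by peaks of this flow, and operators who have been idle together resume work together. The purpose of this paper is to decide when saturation is the worst case, and what should replace $r_c$ when it is not.

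\subsection*{The Network and its Inputs}
Level~1 has $N$ operators and level~2 has $C_2^N$, with $C_2^N/N\to r$.
\begin{enumerate}
\item A call needs a time $S$ at level~1 and then a time $\sigma$ at level~2. It is non-urgent if $\sigma=0$, and in that case it leaves after level~1.
\item An urgent call which finds level~2 full keeps its first-level operator until it can be transferred.
\item The pairs $(S,\sigma)$ of different calls are i.i.d., with finite means $m=\E(S)$ and $b=\E(\sigma)>0$, and $S$ has a density. The two coordinates may be dependent.
\end{enumerate}
These assumptions are in force throughout, and we put $r_c=b/m$. The arrival process is left free.

The \emph{exponential model} is that of~\cite{BR}. With probability $p\in(0,1)$ a call is urgent, and then $S$ and $\sigma$ are independent and exponential with rates $\mu_{01}$ and $\mu_{02}$. Otherwise $S$ is exponential with rate $\mu_{11}$.

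\subsection*{Literature}
\subsubsection*{Many-Server Networks with Blocking}
For the saturated exponential model, it is proved in~\cite{BR} that a positive fraction of level~1 is eventually blocked if $r<r_c$. If $r>r_c$, then with high probability there is no blocking on finite intervals after an initial transient. The same threshold appears in the Petri net models of Allamigeon et al.~\cite{ABG}. Zychlinski et al.~\cite{ZMM} obtain fluid models of Markovian tandem queues with blocking for a given time-varying arrival rate. These works do not optimize over the input.

\subsubsection*{Saturation as a Bound}
The saturation rule of Baccelli and Foss~\cite{BF} gives the stability region of a monotone network. Gamarnik and Goldberg~\cite{GG} bound the length of a many-server queue by keeping its servers busy with fictitious jobs, a device that we borrow in Section~\ref{sec:loss}. Such comparisons rest on the monotonicity of cumulative numbers of departures. The load of level~2 depends on the \emph{recent} departures from level~1, and this is not a monotone function of the input.

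\subsubsection*{Output Processes}
Erlang's loss system is reversible, see Kelly~\cite{Kelly}, but the $M/G/N$ queue is not in general. Ganesh et al.~\cite{GOP} prove a large deviations analogue of quasi-reversibility for a single discrete-time queue, which is close in spirit to Section~\ref{sec:wait}. With many servers, Blanchet et al.~\cite{BCL} establish large deviations for the infinite-server queue, and Daley et al.~\cite{DLN} study the asymptotic variance of the output of Markovian queues. We do not know of an earlier comparison, for general service times, between the downstream load created by an $M/G/N$ or $M/G/N/N$ queue and the load created by $N$ saturated servers.

\subsection*{Contributions}
Theorem~\ref{th:arb} gives the exact threshold $r^*$ for arbitrary inputs, the network being initially empty. If $r>r^*$, then under every input there is, with high probability, no blocking for a time exponential in $N$. If $r<r^*$, some time-varying Poisson input blocks of the order of $N$ urgent calls in a bounded time. We have $r^*\geq r_c$, with equality if and only if the mean load sent to level~2 by an operator who starts at time $0$ and never pauses is non-decreasing in time.

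In the exponential model, $r^*>r_c$ if and only if
\begin{equation}\label{eq:cond}
\mu_{11}<\min(\mu_{01},\mu_{02}).
\end{equation}
In that case, with $\bar\mu=(1-p)\mu_{01}+p\mu_{11}$,
\begin{equation}\label{eq:rstar}
r^*=r_c\left(1+\frac{\bar\mu-\mu_{11}}{\mu_{11}}\,e^{-\bar\mu t^*}\right),\qquad
t^*=\frac{1}{\bar\mu-\mu_{02}}\log\frac{\bar\mu-\mu_{11}}{\mu_{02}-\mu_{11}},
\end{equation}
where $t^*=1/(\mu_{02}-\mu_{11})$ if $\bar\mu=\mu_{02}$. The ratio $r^*/r_c$ is unbounded as $\mu_{11}\to0$. For example, let $p=0.3$, let an urgent call take on average $20$ seconds at level~1 and one minute at level~2, and let a non-urgent call take three minutes. Then $r_c\approx0.136$ and $r^*\approx0.252$. This does not contradict~\cite{BR}: the transient allowed there comes back after every lull in the traffic.

Our second result goes in the opposite direction and needs no condition like~\eqref{eq:cond}. For $r>r_c$, the probability that $N$ saturated operators in equilibrium require at least $rN$ specialists is $\exp(-NI(r)+o(N))$, where $I$ is the Cram\'er transform~\eqref{eq:I}. Let calls arrive as a Poisson process of rate $\lambda N$, with level~1 initially in Erlang's equilibrium and level~2 empty. Theorem~\ref{th:poisson} shows that, for every $T$,
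\[
\limsup_{N\to\infty}\frac1N\log\P(\text{a call is blocked before time }T)\leq-I(r).
\]
This holds for every $\lambda$ if there is no waiting room, and for $\lambda\leq1/m$ with an unlimited first-come first-served waiting room. Without a waiting room it follows from an inequality valid for each $N$, Proposition~\ref{prop:loss}. For the exponential model with a waiting room and $\lambda<1/m$, Theorem~\ref{th:stat} gives the same comparison between the stationary blocking probabilities of the Poisson network and of the saturated one. We do not prove this stationary version for general distributions. An example at the end of Section~\ref{sec:wait} shows that the comparison fails for a network with three levels.

\subsubsection*{A Heuristic Picture}
In the exponential model, a fraction $p\mu_{11}/\bar\mu$ of the saturated operators hold an urgent call. Just after a common restart this fraction is $p$, which is larger when $\mu_{11}<\mu_{01}$. Level~2 then receives a wave of urgent calls. It has also been drained by the lull, and the second inequality in~\eqref{eq:cond} says that the wave prevails.

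For Poisson input, look backward in time from a given instant. A pause only pushes the earlier calls of an operator further into the past, where they are less likely to be still at level~2. Pauses can therefore do harm only by biasing the ages and the durations of the calls seen backward. A constant Poisson stream cannot create such a bias at a lower cost than chance does under saturation.

\subsubsection*{Mathematical Aspects}
A product supermartingale reduces arbitrary inputs to a single operator, for whom we have an optimal multiple stopping problem with random refraction times, of the kind considered in~\cite{CIJ}. It is studied in Section~\ref{sec:aux}. The main difficulty, met in Section~\ref{sec:main}, is to reverse time in the $M/G/N$ queue, whose equilibrium is not explicit. We use an elementary fact: in any time interval, the number of calls answered lies between the number of arrivals and the number of completions. Since Poisson distributions are unimodal, this gives a one-sided form of detailed balance, which is enough for an upper bound.

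\section{The Stochastic Model}\label{sec:model}

\subsection*{Notations}
The density of $S$ is $f$, and $\bar F(x)=\P(S>x)$. For $s\in\R$, put
\[
\chi(s)=\ind{S\leq s<S+\sigma},\qquad k(s)=\E(\chi(s)),
\]
so that $\int k=b$. Calls are numbered in the order in which they are answered. Call $n$ is answered at time $T_n$ and has durations $(S_n,\sigma_n)$.

\subsection*{Admissible Inputs}
A sequence $0\leq T_1\leq T_2\leq\cdots\leq+\infty$ is an \emph{admissible input} for $N$ operators if, for some filtration $(\mathcal F_n)$,
\begin{itemize}
\item $T_n$ is $\mathcal F_{n-1}$-measurable;
\item $(S_n,\sigma_n)$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$;
\item no point belongs to more than $N$ of the intervals $[T_n,T_n+S_n)$.
\end{itemize}
The answer times in our network are admissible for every arrival process independent of the durations. They remain so with losses, abandonments or arrivals that react to the state of the network, provided that the durations of a call are not known before it is answered.

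\subsection*{The Load of Level 2}
Until Section~\ref{sec:loss} the network is initially empty. Define
\[
L(t)=\sum_{n\geq1}\ind{T_n+S_n\leq t<T_n+S_n+\sigma_n}.
\]
This is the number of calls at level~2 as long as no blocking has occurred. The first blocking time is therefore
\[
\tau_N=\inf\{t\geq0: L(t)>C_2^N\}.
\]
Let $D_\delta(t)$ be the number of first-level completions in $(t-\delta,t]$. Since $L$ increases only at such completions, for all $\eps,\delta,T>0$,
\begin{equation}\label{eq:grid}
\P(\tau_N\leq T)\leq\sum_{0\leq l\leq T/\delta}\Big[\P\big(L(l\delta)>C_2^N-\eps N\big)+\P\big(D_\delta((l+1)\delta)\geq\eps N\big)\Big].
\end{equation}

The section ends with the reduction to one operator.

\begin{proposition}\label{prop:super}
Let $u\geq1$ and let $W:\R\to[1,\infty)$ be non-decreasing, equal to $1$ on $(-\infty,0)$, and such that
\begin{equation}\label{eq:super}
\E\big(u^{\chi(s)}W(s-S)\big)\leq W(s),\qquad s\geq0.
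\end{equation}
Then $\E(u^{L(t)})\leq W(t)^N$ for every admissible input and every $t\geq0$.
\end{proposition}

\begin{proof}
Keep $N$ clocks $A_1,\ldots,A_N$, initially equal to $0$. If $T_n<\infty$, give call $n$ to the first clock with $A_i\leq T_n$, which exists by admissibility, and reset this clock to $T_n+S_n$. Let $L_n$ be the contribution of the first $n$ calls to $L(t)$. Since $W(t-T_n)\leq W(t-A_i)$ before the reset, Relation~\eqref{eq:super} shows that $u^{L_n}\prod_iW(t-A_i)$, evaluated after call $n$, is a supermartingale. It starts from $W(t)^N$ and dominates $u^{L_n}$. Let $n\to\infty$.
\end{proof}

\section{Analysis of a Single Operator}\label{sec:aux}

\subsection{An Operator with Controlled Pauses}
The functions of this subsection vanish on $(-\infty,0)$. Put $M_0=0$ and
\begin{equation}\label{eq:bellman}
M_{n+1}(t)=\sup_{0\leq s\leq t}\big(k(s)+f*M_n(s)\big).
\end{equation}
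The function $M_n(t)$ is non-decreasing in $n$ and in $t$. Define
\[
M(t)=\lim_{n\to\infty}M_n(t),\qquad r^*=\lim_{t\to\infty}M(t).
\]
By monotone convergence, $M\geq k+f*M$. Let $z(t)$ be the value of $\E(L(t))$ for one operator who starts at time $0$ and never pauses. It is the locally bounded solution of the renewal equation $z=k+f*z$.

\begin{proposition}\label{prop:M}
The number $M(t)$ is the supremum of $\E(L(t))$ over admissible inputs for one operator, and $r_c\leq r^*<\infty$. One has $r^*=r_c$ if and only if $z$ is non-decreasing. For every $N$, every admissible input and $1\leq u<1+1/r^*$,
\begin{equation}\label{eq:negbin}
\E\big(u^{L(t)}\big)\leq\big(1-(u-1)r^*\big)^{-N}.
\end{equation}
\end{proposition}

\begin{proof}
The supremum in~\eqref{eq:bellman} may be restricted to a countable set of values of $s$ which does not depend on $t$: take maximizing sequences for rational $t$ and for the discontinuity points of $M_{n+1}$. Hence an almost optimal $s$ can be chosen measurably. Let an operator use this choice each time he becomes free, answering his next call when the time left is $s$. With at most $n$ calls he makes $\E(L(t))$ arbitrarily close to $M_n(t)$.

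For one operator, $\E(L(t))=\E\sum_nk(t-T_n)$, and the mean number of points $T_n$ in a closed interval of length $1$ is at most $\nu=\sum_{n\geq0}\P(S_1+\cdots+S_n\leq1)<\infty$. Consequently
\begin{equation}\label{eq:rbound}
r^*\leq\nu\sum_{l\geq0}\ \sup_{[l,l+1]}k\leq\nu(b+2),
\end{equation}
because $[S,S+\sigma)$ meets at most $\sigma+2$ of the intervals $[l,l+1]$.

We pass from the mean to an exponential moment as in Khas'minskii's lemma. Let $\gamma=(u-1)/(1-(u-1)r^*)$ and $W=1+\gamma M$. Since $(u-1)(1+\gamma r^*)=\gamma$,
\[
\E\big(u^{\chi(s)}W(s-S)\big)\leq1+\gamma f*M(s)+(u-1)(1+\gamma r^*)k(s)\leq W(s).
\]
Proposition~\ref{prop:super} gives~\eqref{eq:negbin}. For $N=1$ it also gives $(u-1)\E(L(t))\leq\gamma M(t)$. Letting $u\downarrow1$ completes the proof of the first assertion.

Put $e=M-k-f*M\geq0$. We have $\int_0^T(M-f*M)=\int_0^T\bar F(x)M(T-x)\diff x$, and letting $T\to\infty$ yields
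\[
m\,r^*=b+\int_0^\infty e(s)\diff s.
\]
Thus $r^*\geq r_c$. If equality holds, then $e=0$ almost everywhere, and the renewal equation gives $M=z$ almost everywhere. The function $z$ is right-continuous, as $k$ is, so it is non-decreasing. Conversely, if $z$ is non-decreasing, then $M_n\leq z$ by induction. Since $z\leq M$, we get $M=z$ and $e=0$.
\end{proof}

\begin{corollary}\label{cor:osc}
For $\eps,A>0$ there is $\delta_0>0$ such that $\P(D_\delta(t)\geq\eps N)\leq e^{-AN}$ for all $\delta\leq\delta_0$, all $N$ and $t$, and every admissible input.
\end{corollary}

\begin{proof}
The variable $D_\delta(t)$ is $L(t)$ for the model in which $\sigma\equiv\delta$. For this model $k(s)=\P(s-\delta<S\leq s)$, and its threshold $r^*_\delta$ tends to $0$ with $\delta$, by the first inequality in~\eqref{eq:rbound} and dominated convergence. Choose $u$ with $2u^{-\eps}\leq e^{-A}$, then $\delta$ with $(u-1)r^*_\delta\leq1/2$, and use~\eqref{eq:negbin}.
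\end{proof}

\subsection{A Saturated Operator Seen Backward in Time}
Consider an operator who has worked without pause or blocking since time $-\infty$, and is in equilibrium. The age $R$ of his current call has density $\bar F/m$. His earlier calls, numbered backward, are i.i.d.\ and independent of $R$. His contribution to the load of level~2 is therefore $\zeta=\zeta(R)$, where
\[
\zeta(s)=\sum_{n\geq1}\ind{\sigma_n>s+S_1+\cdots+S_{n-1}}.
\]
Its mean is $r_c$. Define
\begin{equation}\label{eq:I}
\Phi(u)=\E(u^\zeta),\qquad I(r)=\sup_{u\geq1}\big(r\log u-\log\Phi(u)\big).
\end{equation}
The calls answered after time $-t$ form an admissible input. By~\eqref{eq:negbin} and monotone convergence, $\Phi$ is finite near $1$, so that $I(r)>0$ for $r>r_c$. For such $r$ and independent copies $\zeta_i$ of $\zeta$, Cram\'er's theorem~\cite{DZ} states that
\[
\lim_{N\to\infty}\frac1N\log\P(\zeta_1+\cdots+\zeta_N\geq rN)=-I(r).
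\]

\begin{proposition}\label{prop:V}
Let $u>1$ with $\Phi(u)<\infty$, and put $V(s)=\E(u^{\zeta(s)})$ and $\bar V(s)=\E(V(s+R))$ for $s\geq0$. Then $V$ is bounded and non-increasing, $\bar V(0)=\Phi(u)$, and
\begin{align}
V(s)&=\E\big(u^{\ind{\sigma>s}}V(s+S)\big),\label{eq:V}\\
\bar V(s)&=1+\frac{u-1}{m}\int_s^\infty\E\big(\ind{\sigma>x}V(x+S)\big)\diff x.\label{eq:Vbar}
\end{align}
\end{proposition}

\begin{proof}
Monotonicity is clear, and~\eqref{eq:V} follows by conditioning on the first call. Since $\E(V(R))<\infty$, we have $V(\eta)<\infty$ for every $\eta>0$. Choose $\eta$ with $u\P(S<\eta)<1$ and let $n_\eta$ be the first $n$ with $S_n\geq\eta$. Then $V(0)\leq\E(u^{n_\eta})V(\eta)<\infty$. By dominated convergence, $V$ and $\bar V$ tend to $1$ at infinity. Finally
\[
\int_s^{s'}\big(V(x)-\E(V(x+S))\big)\diff x=m\big(\bar V(s)-\bar V(s')\big),
\]
and~\eqref{eq:Vbar} follows from~\eqref{eq:V} as $s'\to\infty$.
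\end{proof}

\subsection{The Exponential Model}
Here the control problem can be solved, and a single pause is optimal. Fix $u>1$ and let $\phi(t)=\E(u^{L(t)})$ for one operator who starts at time $0$ and never pauses.

\begin{proposition}\label{prop:exp}
In the exponential model, $\phi(t)\to\Phi(u)<\infty$ as $t\to\infty$. If Condition~\eqref{eq:cond} fails, $\phi$ is increasing, and we put $t_u=\infty$. If it holds, $\phi$ increases up to a finite time $t_u$ and is strictly decreasing afterwards. In both cases, for every $N$ and every admissible input,
\begin{equation}\label{eq:exact}
\E\big(u^{L(t)}\big)\leq\phi(t\wedge t_u)^N.
\end{equation}
Equality holds if all operators start at time $(t-t_u)^+$ and never pause.
\end{proposition}

\begin{proof}
Let $\phi_0$ and $\phi_1$ be the values of $\phi$ given that the first call is, respectively, urgent and non-urgent. Then $\phi=p\phi_0+(1-p)\phi_1$ and, with $\kappa(t)=(u-1)e^{-\mu_{02}t}$,
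\begin{equation}\label{eq:ode}
\phi_0'=\mu_{01}\big((1+\kappa)\phi-\phi_0\big),\qquad\phi_1'=\mu_{11}(\phi-\phi_1),\qquad\phi_0(0)=\phi_1(0)=1.
\end{equation}
The difference $\Delta=\phi_0-\phi_1$ satisfies
\begin{equation}\label{eq:ode2}
\Delta'=\mu_{01}\kappa\phi-\bar\mu\Delta,\qquad\phi'=p\mu_{01}\kappa\phi-(\bar\mu-\mu_{11})p\Delta.
\end{equation}
By~\eqref{eq:ode}, $\max(\phi_0,\phi_1)\leq\exp(\mu_{01}\int_0^\infty\kappa)$. Hence $\Delta\geq0$ and $\Delta(t)\to0$. Let $\zeta^t$ be the part of $\zeta$ due to the calls transferred during the last $t$ units of time. Then $\E(u^{\zeta^t})$ is a convex combination of $\phi_0(t)$ and $\phi_1(t)$, and it increases to $\Phi(u)$. This proves the first assertion.

Eliminating $\Delta$ from~\eqref{eq:ode2} gives
\[
\phi''=(p\mu_{01}\kappa-\bar\mu)\phi'-p\mu_{01}(\mu_{02}-\mu_{11})\kappa\phi.
\]
With $J(t)=\exp(\bar\mu t-p\mu_{01}\int_0^t\kappa)$, this integrates to
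\begin{equation}\label{eq:phiprime}
J(t)\phi'(t)=p\mu_{01}(u-1)\left(1-(\mu_{02}-\mu_{11})\int_0^te^{-\mu_{02}s}J(s)\phi(s)\diff s\right).
\end{equation}
If $\mu_{11}\geq\mu_{02}$, then $\phi'>0$ by~\eqref{eq:phiprime}. If $\mu_{11}\geq\mu_{01}$, then $\bar\mu\leq\mu_{11}$ and $\phi'>0$ by~\eqref{eq:ode2}. Under Condition~\eqref{eq:cond} we have $\bar\mu>\mu_{11}$, and since $p\Delta=\phi-\phi_1<\phi$,
\[
(\log J\phi)'=\bar\mu-(\bar\mu-\mu_{11})p\Delta/\phi>\mu_{11}.
\]
Thus $J(s)\phi(s)>e^{\mu_{11}s}$ for $s>0$. The right-hand side of~\eqref{eq:phiprime} is then strictly decreasing and eventually negative, which gives $t_u$.

It remains to check~\eqref{eq:super} for $W(s)=\phi(s\wedge t_u)$. Its left-hand side is $\psi=p\psi_0+(1-p)\psi_1$, where
\[
\psi_0'=\mu_{01}\big((1+\kappa)W-\psi_0\big),\qquad\psi_1'=\mu_{11}(W-\psi_1),\qquad\psi_0(0)=\psi_1(0)=1.
\]
On $[0,t_u]$ we have $\psi=\phi=W$. If $t_u<\infty$, the function $g(s)=\psi(t_u+s)-\phi(t_u)$ solves, for $s\geq0$,
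\[
(\partial+\mu_{01})(\partial+\mu_{11})(\partial+\mu_{02})g=0.
\]
Since $W$ is continuously differentiable at $t_u$, its initial values are $g(0)=g'(0)=0$ and $g''(0)=\phi''(t_u)\leq0$. Hence $g$ is $\phi''(t_u)$ times the convolution of the functions $e^{-\mu_{01}s}$, $e^{-\mu_{11}s}$ and $e^{-\mu_{02}s}$, so that $g\leq0$. Proposition~\ref{prop:super} gives~\eqref{eq:exact}. The case of equality follows from the independence of the operators.
\end{proof}

\begin{corollary}\label{cor:exp}
In the exponential model, $r^*$ is given by~\eqref{eq:rstar} under Condition~\eqref{eq:cond}, and $r^*=r_c$ otherwise.
\end{corollary}

\begin{proof}
As $u\downarrow1$, $\phi=1+(u-1)z+O((u-1)^2)$ uniformly on compact sets, and likewise for the derivatives. Relations~\eqref{eq:exact} and~\eqref{eq:phiprime} give $M(t)=\max_{s\leq t}z(s)$ and
\[
z'(t)=p\mu_{01}e^{-\bar\mu t}\left(1-(\mu_{02}-\mu_{11})\int_0^te^{(\bar\mu-\mu_{02})s}\diff s\right).
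\]
If~\eqref{eq:cond} fails, $z$ is non-decreasing and Proposition~\ref{prop:M} applies. If it holds, $z$ is maximal at $t^*$. Now $z'=\mu_{01}y-\mu_{02}z$, where
\[
y(t)=\frac{p\mu_{11}}{\bar\mu}\left(1+\frac{\bar\mu-\mu_{11}}{\mu_{11}}e^{-\bar\mu t}\right)
\]
is the probability that the operator holds an urgent call at time $t$. Hence $r^*=\mu_{01}y(t^*)/\mu_{02}$. Since $r_c=p\mu_{01}\mu_{11}/(\bar\mu\mu_{02})$, this is~\eqref{eq:rstar}.
\end{proof}

\section{Asymptotic Study of the Worst Inputs}\label{sec:main}

\subsection{Arbitrary Inputs}

\begin{theorem}[Threshold for Arbitrary Inputs]\label{th:arb}
Let the network be initially empty and let $C_2^N/N\to r$.
\begin{enumerate}
\item[(a)] If $r>r^*$, there is $\gamma>0$ such that $\P(\tau_N\leq e^{\gamma N})\leq e^{-\gamma N}$ for all large $N$, uniformly over admissible inputs.
\item[(b)] If $r<r^*$, there are $t,\eps>0$ and a finite measure $\rho$ on $[0,t]$, possibly with atoms, with the following property. If arrivals form a Poisson process with mean measure $N\rho$ and are answered as soon as possible, then at least $\eps N$ calls have been blocked by time $t$, with probability tending to $1$.
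\item[(c)] In the exponential model, if Condition~\eqref{eq:cond} fails and $r>r_c$, then for every $T$ and every sequence of admissible inputs,
\[
\limsup_{N\to\infty}\frac1N\log\P(\tau_N\leq T)\leq-I(r).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\eps$ with $r-2\eps>r^*$, and then $u>1$ so close to $1$ that $u^{r-2\eps}(1-(u-1)r^*)>1$. By~\eqref{eq:negbin} and Corollary~\ref{cor:osc}, there are $\delta,\gamma>0$ such that every term of the sum in~\eqref{eq:grid} is at most $e^{-3\gamma N}$ for large $N$. Take $T=e^{\gamma N}$.

(b) By Proposition~\ref{prop:M}, there are $t$ and an input for one operator with $\E(L(t))>r$. Let $\rho_0$ be the mean measure of its answer times in $[0,t]$. Then
\[
\int k(t-x)\rho_0(\diff x)>r,\qquad\int_{[0,s]}\bar F(s-x)\rho_0(\diff x)\leq1\quad(s\leq t),
\]
the second integral being the probability that the operator is busy at time $s$. Take $\rho=(1-3\eps)\rho_0$, with $\eps$ so small that $\int k(t-x)\rho(\diff x)>r+2\eps$.

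Feed the same calls to a network with infinitely many operators at both levels. Its arrivals and its first-level completions are Poisson processes, and the size of its second level at time $t$ is a Poisson variable. By the functional law of large numbers, with probability tending to $1$, its first level holds at most $(1-2\eps)N$ calls throughout $[0,t]$ and its second level holds more than $C_2^N+\eps N$ calls at time $t$. On this event, as long as fewer than $\eps N$ calls have been blocked in the real network, every call is answered on arrival, and the calls that have not been blocked have the same trajectory in both networks. If this were still so at time $t$, level~2 would hold more than $C_2^N$ calls, which is impossible.

(c) Proposition~\ref{prop:exp} gives $\E(u^{L(t)})\leq\Phi(u)^N$. By~\eqref{eq:grid} and Corollary~\ref{cor:osc}, the upper limit is at most $\max(-A,\log\Phi(u)-(r-2\eps)\log u)$ for all $A,\eps>0$ and $u>1$. Let $A\to\infty$ and $\eps\to0$, and optimize in $u$.
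\end{proof}

\subsection{Poisson Input without a Waiting Room}\label{sec:loss}
From now on calls arrive as a Poisson process of rate $\Lambda$. Let $\mathcal P$ be a Poisson process of triples $(x,S,\sigma)$, where $x\in\R$ has intensity $\Lambda\diff x$ and the marks have the law of a call. Each triple is viewed as a call which occupies level~1 during $[x,x+S)$.

The \emph{Erlang state of order $N$} is the set of calls of $\mathcal P$ in progress at time $0$, conditioned to have at most $N$ elements. Given their number, their residual times are i.i.d.\ with density $\bar F/m$. We use the classical theorem that the Erlang state is the stationary law of the calls in progress in the $M/G/N/N$ loss system, see Sevastyanov~\cite{Sev} and Kelly~\cite{Kelly}. The variables $L(t)$ and $D_\delta(t)$ now also count calls answered before time $0$.

\begin{proposition}\label{prop:loss}
Let level~1 be a stationary $M/G/N/N$ system and let level~2 have infinitely many operators. For all $\Lambda>0$, $N\geq1$ and $u\geq1$,
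\[
\E\big(u^{L(0)}\big)\leq\Phi(u)^N.
\]
\end{proposition}

\begin{proof}
We may assume that $u>1$ and $\Phi(u)<\infty$. We first recall why the accepted calls are reversible. Those which meet a window $[-a,a]$ have a density with respect to the corresponding part of $\mathcal P$. If $K(s)$ is the number of calls in progress at time $s$, this density is proportional to
\[
\ind{K\leq N\text{ on }[-a,a]}\exp\left(\Lambda\int_{-a}^a\ind{K(s)=N}\diff s\right),
\]
because accepted calls have stochastic intensity $\Lambda\ind{K(s-)<N}$. This density and the law of $\mathcal P$ are invariant under the reflection $(x,S,\sigma)\mapsto(-x-S,S,\sigma)$. Hence $L(0)$ has the law of $G(0)$, where $G(t)$ is the number of accepted calls with $x>t$ and $\sigma>x$. Put $\Psi_N(t)=\E(u^{G(t)})$ and $\Psi_0=1$. Keeping $\Lambda$ fixed, we prove by induction that $\Psi_N\leq\bar V^N$.

Since $G(t)$ is finite, a telescopic sum over the accepted calls gives
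\begin{equation}\label{eq:tele}
u^{G(t)}=1+(u-1)\sum_{x>t}\ind{\sigma>x}u^{G(x)}.
\end{equation}
Calls are accepted at a rate at most $N/m$, by Little's law. Condition on a call $(S,\sigma)$ being accepted at time $s$. Poisson arrivals see the stationary state, so the other calls in progress form an Erlang state of order $N-1$, independent of $(S,\sigma)$.

Modify the system after time $s$ as follows. The operator who accepted this call never pauses again, taking fictitious calls, and all Poisson arrivals are offered to the $N-1$ others. These form a stationary loss system, independent of the first operator. Given $(S,\sigma)$, the mean of $u^{G(s)}$ in the modified system, fictitious calls included, is therefore $V(s+S)\Psi_{N-1}(s)$.

Couple the two systems in the manner of Sonderman~\cite{Sond}. They have the same arrivals, and the $n$th call answered after $s$ has the same durations in both. Let $T_n$ and $T_n'$ be its answer times in the original and in the modified system. We claim that $T_n'\leq T_n$. Otherwise take the first $n$ with $T_n'>T_n$. At time $T_n$, every call in progress in the modified system is one of the at most $N-1$ calls found in progress by the arrival in the original system. The operator who never pauses is busy, so one of the others is idle and accepts the arrival. As $T_n>T'_{n-1}$, with $T_0'=s$, this contradicts $T_n'>T_n$.

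Thus $G(s)$ is at least as large in the modified system. Taking expectations in~\eqref{eq:tele}, and using~\eqref{eq:Vbar} and the induction hypothesis,
\begin{align*}
\Psi_N(t)&\leq1+\frac{N(u-1)}{m}\int_t^\infty\E\big(\ind{\sigma>s}V(s+S)\big)\Psi_{N-1}(s)\diff s\\
&\leq1-N\int_t^\infty\bar V'(s)\bar V(s)^{N-1}\diff s=\bar V(t)^N.
\end{align*}
Take $t=0$.
\end{proof}

\subsection{Poisson Input with a Waiting Room}\label{sec:wait}
We say that the network has the \emph{Erlang initial condition} if level~1 starts from the Erlang state of order $N$, while level~2 and the waiting room, if any, are empty. The calls answered after time $0$ form an admissible input. The number of initial calls that complete in an interval of length $\delta<m$ is dominated by a binomial variable with parameters $N$ and $\delta/m$. Therefore Corollary~\ref{cor:osc} remains true with this initial condition, for a smaller $\delta_0$.

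\begin{proposition}\label{prop:wait}
Let $\Lambda=\lambda N$ with $0<\lambda\leq1/m$. Suppose that the waiting room is unlimited and first-come first-served, that level~2 has infinitely many operators, and that the network has the Erlang initial condition. For all $t,\alpha>0$ and $u>1$,
\[
\limsup_{N\to\infty}\frac1N\log\P(L(t)\geq\alpha N)\leq\log\Phi(u)-\alpha\log u.
\]
\end{proposition}

\begin{proof}
We may assume that $c=\Phi(u)$ is finite. As in the method of types~\cite{DZ}, we summarize a trajectory by a table which takes polynomially many relevant values, and we bound the contribution of each value. The probability of a table is naturally a product over answer times. We turn it into a product over completion times.

\medskip\noindent\emph{Step 1. Tables.}
Let $\delta=t/n$. Put $B_0=(-\infty,0]$, $B_j=((j-1)\delta,j\delta]$ for $1\leq j\leq n$, and $B_{n+1}=(t,\infty)$. Pairs of indices $(i,j)$ will satisfy $0\leq i\leq n$, $1\leq j\leq n+1$ and $i\leq j$. Let $x_{ij}$ be the number of calls answered in $B_i$ that complete level~1 in $B_j$. For $1\leq j\leq n$, let $\xi_j$ be the number of arrivals in $B_j$. The pair $(x,\xi)$ is the \emph{table}. Put
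\[
a_i=\sum_jx_{ij},\qquad d_j=\sum_ix_{ij},\qquad K_l=\sum_{i\leq l<j}x_{ij}\quad(0\leq l\leq n).
\]
Then $K_l\leq N$ is the number of busy operators at time $l\delta$, and $K_j-K_{j-1}=a_j-d_j$.

If $K_j<N$, the waiting room is empty at the end of $B_j$, so $\xi_j\leq a_j$. If $K_{j-1}<N$, it is empty at the beginning, so $\xi_j\geq a_j$. Now $a_j<d_j$ forces $K_j<N$, and $a_j>d_j$ forces $K_{j-1}<N$. Hence $a_j$ always lies between $\xi_j$ and $d_j$. Let $\pi$ be the Poisson distribution with mean $\theta=\lambda N\delta$. It is unimodal, so for $1\leq j\leq n$,
\begin{equation}\label{eq:balance}
\pi(\xi_j)\pi(d_j)\leq\min\big(\pi(\xi_j),\pi(d_j)\big)\leq\pi(a_j).
\end{equation}
Moreover $\xi_j=a_j$ if $K_{j-1}<N$ and $K_j<N$.

\medskip\noindent\emph{Step 2. Weights.}
Let $g(s,\cdot)$ be the density on $\R$ of the measure $\E(u^{\ind{\sigma>s}};S\in\diff y)$. Put $g_j=g(t-j\delta,\cdot)$ for $j\leq n$, $g_{n+1}=f$, and
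\[
q_{ij}=\sup_{y\in B_i}\int_{B_j}g_j(s-y)\diff s\quad(i\geq1),\qquad
q_{0j}=\frac1\delta\int_{B_0}\int_{B_j}g_j(s-y)\diff s\diff y.
\]
Let $v_0=1$ and $v_i=V(t-i\delta)$ for $1\leq i\leq n$. This sequence is non-decreasing and bounded by $V(0)$. We claim that, for some $\eps_n\to0$ independent of $N$,
\begin{equation}\label{eq:q}
\begin{gathered}
\sum_jq_{ij}\geq1\quad(1\leq i\leq n),\qquad\sum_iq_{ij}v_i\leq v_j+\eps_n\quad(1\leq j\leq n),\\
\delta\sum_iq_{i,n+1}v_i\leq cm+\eps_n.
\end{gathered}
\end{equation}
The first inequality holds because $g_j\geq f$. For the other two, cut $B_0$ into intervals of length $\delta$, bound the average over each of them by the supremum, and use $v_0\leq V$. The last expression in~\eqref{eq:q} is then at most
\[
\delta\sum_{l\geq0}\bar F(l\delta)V(l\delta)\leq\delta V(0)+\int_0^\infty\bar F(y)V(y)\diff y=\delta V(0)+cm.
\]
For $j\leq n$, the sum $\sum_iq_{ij}v_i$ is at most
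\[
\sum_{l\geq0}V(t-j\delta+l\delta)\sup_{0\leq h\leq\delta}\int_{(l-1)\delta}^{l\delta}g_j(y+h)\diff y.
\]
With $h=0$ in place of the supremum, this is at most $\int g_j(y)V(t-j\delta+y)\diff y$, which equals $v_j$ by~\eqref{eq:V}. The supremum adds at most $V(0)\omega_\delta(g_j)$, where
\[
\omega_\delta(g)=\sum_{l\in\Z}\ \sup_{0\leq h\leq\delta}\left|\int_{(l-1)\delta}^{l\delta}\big(g(y+h)-g(y)\big)\diff y\right|.
\]
The seminorm $\omega_\delta$ is bounded by $3\|\cdot\|_1$ and tends to $0$ on continuous functions with compact support. It therefore tends to $0$ uniformly on totally bounded subsets of $L^1$. The family $(g(s,\cdot))_{s\geq0}$ is such a subset, since
\[
\|g(s,\cdot)-g(s',\cdot)\|_1=(u-1)|\P(\sigma>s)-\P(\sigma>s')|.
\]
This proves~\eqref{eq:q}. We take $n$ so large that $\eps_n\leq1$.

\medskip\noindent\emph{Step 3. The contribution of a table.}
Fix a possible value $(x,\xi)$ of the table and let $\mathcal E$ be the event that it occurs. Then
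\begin{equation}\label{eq:forward}
\E\big(u^{L(t)};\mathcal E\big)\leq2e^{-\lambda Nm}\,\theta^{a_0}\prod_{j=1}^n\pi(\xi_j)\,a_j!\ \prod_{i,j}\frac{q_{ij}^{x_{ij}}}{x_{ij}!}.
\end{equation}
To see this, note that a call completing in $B_j$ is counted in $L(t)$ only if $j\leq n$ and $\sigma>t-j\delta$. Condition on the arrival times and on the initial calls. The numbers $a_i$ prescribe, for each later call in order of arrival, the interval $B_i$ in which it is answered. There are $\prod_{i\geq1}(a_i!/\prod_jx_{ij}!)$ ways of assigning completion intervals to these calls. The answer time of a call is determined by the earlier calls. So, for each assignment, we can integrate the calls one at a time, starting from the last, and a call of type $(i,j)$ gives a factor at most $q_{ij}$. The arrivals give $\prod_j\pi(\xi_j)$. Without the conditioning in the definition of the Erlang state, the initial calls would give at most $e^{-\lambda Nm}\prod_j(\theta q_{0j})^{x_{0j}}/x_{0j}!$. The conditioning costs at most a factor $2$, because a Poisson variable of mean $\lambda Nm\leq N$ is at most $N$ with probability at least $1/2$.

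\medskip\noindent\emph{Step 4. Reversal.}
Let $\ell$ be the largest $l\in\{0,\ldots,n\}$ such that $K_l=N$ or $v_l\leq c$. It exists because $v_0=1\leq c$. Define
\[
U_j=v_j\quad(0\leq j\leq\ell),\qquad U_j=c\quad(\ell<j\leq n+1).
\]
Then $U_j\leq v_j$ for $j\leq n$. For every $l$, either $U_{l+1}\geq U_l$ or $K_l=N$. Consequently
\[
\prod_{i,j}\left(\frac{U_j}{U_i}\right)^{x_{ij}}=\prod_{l=0}^n\left(\frac{U_{l+1}}{U_l}\right)^{K_l}\leq\prod_{l=0}^n\left(\frac{U_{l+1}}{U_l}\right)^{N}=c^N.
\]
Put $w_j=\sum_iq_{ij}U_i/U_j$. By the multinomial formula,
\[
\prod_i\frac{(q_{ij}U_i/U_j)^{x_{ij}}}{x_{ij}!}\leq\frac{w_j^{d_j}}{d_j!}.
\]
Insert these two bounds in~\eqref{eq:forward}. Using $a_0+\cdots+a_n=d_1+\cdots+d_{n+1}$ and $(\theta w_{n+1})^{d_{n+1}}/d_{n+1}!\leq e^{\theta w_{n+1}}$, we obtain
\begin{equation}\label{eq:backward}
\E\big(u^{L(t)};\mathcal E\big)\leq2c^Ne^{\theta w_{n+1}-\lambda Nm}\prod_{j=1}^nH_j,\qquad
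H_j=\frac{\pi(\xi_j)\pi(d_j)}{\pi(a_j)}\,w_j^{d_j}.
\end{equation}
There are three cases for $1\leq j\leq n$.
\begin{itemize}
\item If $j\leq\ell$, then $w_j\leq1+\eps_n$ by~\eqref{eq:q}, and $H_j\leq e^{\eps_nd_j}$ by~\eqref{eq:balance}.
\item If $j\geq\ell+2$, then $K_{j-1}<N$ and $K_j<N$, so $H_j=\pi(d_j)w_j^{d_j}\leq e^{\theta(w_j-1)}$.
\item If $j=\ell+1$, then $w_j\leq V(0)+1$, and~\eqref{eq:balance} gives
\[
H_j\leq(V(0)+1)^{d_j}e^\theta e^{\theta(w_j-1)}.
\]
\end{itemize}
The exponential factors almost cancel. Indeed $v_i-U_i$ vanishes for $i\leq\ell$ and equals $v_i-c\geq0$ for $\ell<i\leq n$, so that, by~\eqref{eq:q},
\begin{align*}
c\sum_{j=\ell+1}^{n+1}w_j&=\sum_{j=\ell+1}^{n+1}\sum_iq_{ij}v_i-\sum_{i=\ell+1}^n(v_i-c)\sum_jq_{ij}\\
&\leq(n-\ell)(c+\eps_n)+\frac{cm+\eps_n}{\delta}.
\end{align*}
Since $c\geq1$, this gives
\begin{equation}\label{eq:cancel}
\theta\sum_{j=\ell+1}^n(w_j-1)+\theta w_{n+1}-\lambda Nm\leq\lambda N(t+1)\eps_n.
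\end{equation}

\medskip\noindent\emph{Step 5. Conclusion.}
Let $A,\eta>0$. Choose $C$ such that $\P(\xi_1+\cdots+\xi_n>CN)\leq e^{-AN}$; it does not depend on $n$. By Corollary~\ref{cor:osc}, if $n$ is large then $\P(d_j>\eta N)\leq e^{-AN}$ for every $j\leq n$. Outside these events the table contains at most $(C+1)N$ calls, and by~\eqref{eq:backward} and~\eqref{eq:cancel} each value contributes at most
\[
2c^N\exp\Big(N\big[(C+1)\eps_n+\eta\log(V(0)+1)+\lambda\delta+\lambda(t+1)\eps_n\big]\Big).
\]
For fixed $n$ the number of these values is polynomial in $N$. Apply Markov's inequality, and let successively $N\to\infty$, $n\to\infty$, $\eta\to0$ and $A\to\infty$.
\end{proof}

\begin{theorem}[Poisson Input]\label{th:poisson}
Let $C_2^N/N\to r>r_c$. Let calls arrive as a Poisson process of rate $\lambda N$, and let the network have the Erlang initial condition. Suppose either that calls finding level~1 full are lost, or that they wait in an unlimited first-come first-served queue and $\lambda\leq1/m$. Then, for every $T>0$,
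\[
\limsup_{N\to\infty}\frac1N\log\P(\tau_N\leq T)\leq-I(r).
\]
\end{theorem}

\begin{proof}
Up to time $\tau_N$ the network behaves as if level~2 were infinite. The bound of Proposition~\ref{prop:wait} holds in both cases. In the loss case it follows from Proposition~\ref{prop:loss}, because emptying level~2 at time $0$ can only decrease $L(t)$. We conclude with~\eqref{eq:grid} and Corollary~\ref{cor:osc}, as for Theorem~\ref{th:arb}(c).
\end{proof}

\subsubsection*{An Example with Three Levels}
Step~4 uses the monotonicity of $V$, which is lost if there is a stage between the two levels. The result is then false. Let all calls be urgent and let $S$ be uniform on $[1,1.1]$. Insert a stage with infinitely many operators, where a call stays for a time $0$ or $3/2$, independently and with equal probabilities. The last level has $\lceil3N/2\rceil$ operators and a handling time $1/3$.

Two calls which are together at the last level have left level~1 at times whose distance is in $[0,1/3)\cup(7/6,11/6)$. Two completions of a saturated operator are at a distance in $[1,1.1]\cup[2,\infty)$. Under saturation the last level thus holds at most $N$ calls, and blocking is impossible. With Poisson input of rate $\lambda N$ and the Erlang initial condition, the following event has probability at least $e^{-CN}$ for some $C$: level~1 starts empty, $N$ calls with delay $3/2$ arrive in $[0,0.1]$, $N$ calls with delay $0$ arrive in $[1.5,1.6]$, and no other call arrives before time $3$. All these $2N$ calls need the last level at time $2.7$.

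\subsection{The Exponential Network at Equilibrium}
We finally compare stationary regimes, in which the effect of blocking on level~1 must be taken into account. In the exponential model, let $P_N(\lambda)$ be the stationary probability that at least one call is blocked, for Poisson arrivals of rate $\lambda N$ and an unlimited first-come first-served waiting room. Let $P_N^{\rm sat}$ be the same probability for the saturated network of~\cite{BR}.

\begin{theorem}[Stationary Regime]\label{th:stat}
In the exponential model, let $C_2^N/N\to r>r_c$ and $0<\lambda<1/m$. The network is positive recurrent for large $N$, and
\[
\limsup_{N\to\infty}\frac1N\log P_N(\lambda)\leq-I(r)\leq\liminf_{N\to\infty}\frac1N\log P_N^{\rm sat}.
\]
\end{theorem}

\begin{proof}
The first inequality is reduced to Theorem~\ref{th:poisson} by going back to a visit to a neighborhood of the fluid equilibrium, as in the theory of Freidlin and Wentzell.

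\medskip\noindent\emph{The fluid dynamics.}
Draw the class of a call when it is answered. Let $Q$ be the number of waiting calls, $Y_0$ and $Y_1$ the numbers of urgent and non-urgent calls in service at level~1, and $Y_2$ the number of calls that are blocked or at level~2. Put
\begin{gather*}
X_0=\frac{Q+Y_0/p}{N}-\frac{\lambda}{\mu_{01}},\qquad X_1=\frac{Q+Y_1/(1-p)}{N}-\frac{\lambda}{\mu_{11}},\\
X_2=X_0+\frac{Y_2}{pN}-\frac{\lambda}{\mu_{02}}.
\end{gather*}
Let $\alpha=1-\lambda m$ and $\beta=r/p-\lambda/\mu_{02}$, which are positive, and
\[
q(x)=\big(p\max(x_0,x_2-\beta)+(1-p)x_1-\alpha\big)^+.
\]
Since $Q=(Q+Y_0+Y_1+(Y_2-C_2^N)^+-N)^+$, the vector $X$ determines the state, and $Q/N=q(X)+o(1)$ uniformly. Answering a call does not change $X$ on average. Up to a uniform $o(1)$, the drift of $X$ is therefore the Lipschitz vector field of the system
\[
\dot x_0=-\mu_{01}(x_0-q(x)),\quad\dot x_1=-\mu_{11}(x_1-q(x)),\quad\dot x_2=-\mu_{02}\min(x_2-x_0,\beta).
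\]
Let $\Gamma(x)=\max(x_0,x_1,x_2-\beta/2)$. As $q\leq(\Gamma-\alpha)^+$, along a solution $\Gamma$ decreases at a rate at least $\min(\mu_{01}\alpha,\mu_{11}\alpha,\mu_{02}\beta)/2$ while $\Gamma\geq\alpha/2$. Afterwards $q=0$, so $x_0$ and $x_1$, and then $x_2$, tend to $0$. This convergence is uniform on bounded sets of initial points.

\medskip\noindent\emph{Return to equilibrium.}
Fix a small $\eps>0$ and let $\mathcal O$ be the finite set of states with $\|X\|_\infty\leq\eps$. The coordinates of $X$ are bounded below, so the states with $\Gamma\leq2$ lie in a fixed bounded set. Choose $t_1$ such that, at time $t_1$, the solutions started from these states are within $\eps/2$ of $0$, and $\Gamma$ has decreased by at least $1$ along the solutions started from all other states. The process $X$ has jumps of size $O(1/N)$ at total rate $O(N)$. By the exponential martingale inequality and Gronwall's lemma, there is $c_1>0$ such that, for large $N$ and from every state, $X(t_1)$ is within $\eps/2$ of the solution with probability at least $1-e^{-c_1N}$.

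Put $h=0$ on $\mathcal O$ and $h=\max(\Gamma,1)$ elsewhere. On the above event, $h(X(t_1))\leq(h(X(0))-1/2)^+$. In all cases $Nh$ increases by at most $2N$ plus a constant times the number of jumps, which is dominated by a Poisson variable of mean $O(N)$. By the Cauchy--Schwarz inequality, for some small $\gamma>0$, all large $N$ and every state $x$,
\[
\E_x\big(e^{\gamma Nh(X(t_1))}\big)\leq\ind{x\in\mathcal O}+2e^{-\gamma N/2}e^{\gamma Nh(x)}.
\]
By the Foster--Lyapunov criterion~\cite{MT}, the process is positive recurrent, and $e^{\gamma Nh}$ has stationary mean at most $2$ for large $N$. Iterating the inequality, the stationary process avoids $\mathcal O$ at all of the times $0,t_1,\ldots,nt_1$ with probability at most $2(2e^{-\gamma N/2})^n$. By considering the state at time $nt_1$, we get
\begin{equation}\label{eq:FW}
P_N(\lambda)\leq2\big(2e^{-\gamma N/2}\big)^n+\max_{x\in\mathcal O}\P_x(\tau_N\leq nt_1).
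\end{equation}

Now start from the Erlang initial condition. Then $\Gamma(X(0))\leq2$ with probability tending to $1$, so $X(t_1)\in\mathcal O$ with probability at least $1/2$ for large $N$. Near $X=0$ no call waits or is blocked, and each of the five transitions (two types of arrival, three types of completion) has a rate of order $N$. Any state $x\in\mathcal O$ can be reached from any other state of $\mathcal O$ by a path of $O(\eps N)$ such transitions, which stays near $0$. The process follows this path within one unit of time with probability at least $e^{-C\eps N}/2$, where $C$ does not depend on $\eps$. By the strong Markov property,
\[
\P_x(\tau_N\leq nt_1)\leq4e^{C\eps N}\,\P\big(\tau_N\leq(n+1)t_1+1\big),
\]
the last probability being taken under the Erlang initial condition. Insert this in~\eqref{eq:FW} and apply Theorem~\ref{th:poisson}. Letting $n\to\infty$ and then $\eps\to0$ gives the first inequality.

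\medskip\noindent\emph{The saturated network.}
Its total jump rate is at most $C'N$ for some $C'$. At equilibrium the set of states with a blocked call is entered and left at the same rate. It is thus visited during $[0,T]$ with probability at most $(1+C'NT)P_N^{\rm sat}$.

Starting from a state with no blocked call, the network can be coupled up to time $\tau_N$ with $N$ independent operators who are never blocked. The class held by each of them is a two-state Markov chain. At some time $t_2$ its law dominates $1-\eps$ times the invariant law, whatever the initial class. A blocking therefore occurs by time $t_2+t$ with probability at least
\[
(1-\eps)^N\,\P\big(\zeta_1^t+\cdots+\zeta_N^t>C_2^N\big),
\]
where the $\zeta_i^t$ are independent copies of the variable $\zeta^t$ from the proof of Proposition~\ref{prop:exp}. This variable is unbounded, has all exponential moments, and increases to $\zeta$ as $t\to\infty$. Its Cram\'er transform is consequently continuous at $r$, and its value at $r$ decreases to $I(r)$. Apply Cram\'er's theorem, then let $t\to\infty$ and $\eps\to0$.
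\end{proof}

\end{document}
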